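\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Av}{\mathrm{Av}}
\newcomm{}{}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
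\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Rad}{R_{\mathrm{ad}}}
\newcommand{\Rob}{R_{\mathrm{ob}}}

\title{Online Clustering of Bandits without Separation or Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maket\begin{abstract}
We study online clustering of bandits, in which $n$ users play $d$-dimensional linear bandits for a total of $T$ rounds and share $k$ unknown reward models. Guarantees for clustering algorithms in this setting assume that the models are well separated and that the available actions are random and diverse. We remove both assumptions and let the users arrive in any order. The cost of not knowing the clusters then depends on whether the environment can react to the learner. If it can, we show that the minimax regret is $\sqrt{dnT}+d\sqrt{kT}$ up to logarithmic factors. The first term is unavoidable even with two clusters. If the users and action sets are arbitrary but fixed in advance, we give an algorithm, \emph{Sealed Sample Elimination}, with regret $\tO(\sqrt{knT}+kd^2\sqrt T)$. The term that grows with the number of users is free of the dimension, and for $k\le d$ the bound is optimal up to logarithmic factors once $n\ge kd^4$. Both results extend to users who share a low-dimensional subspace. There, for adaptive action sets, our lower bound closes the gap left by Hu et al.\ (2021). Our results are statistical: the algorithm takes time exponential in $kd$.
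\end{abstract}

\section{Introduction}\label{sec:intro}

A recommendation service meets many users and sees each of them only a few times. Learning a separate model for every user is then too slow, and learning one model for all of them ignores their differences. \emph{Online clustering of bandits} \citep{gentile2014} is a standard formulation between these extremes. Each of $n$ users has a linear reward function on $\R^d$, and only $k$ of these functions are distinct. The learner knows neither the $k$ models nor which user follows which.

Either half of the problem is well understood when the other half is given. With known clusters, the regret over $T$ rounds is $\tO(d\sqrt{kT})$ \citep{abbasi2011}. With known models, it is $\tO(\sqrt{knT})$ \citep{maillard2014,hong2020}. Neither bound needs any assumption on the action sets. When both halves are unknown, the usual approach estimates each user's parameter and groups the users whose estimates are close. This requires a gap between the clusters, and it requires actions diverse enough to measure every user in every direction. Removing such assumptions is a long-standing open problem; see \citet{li2025} and \citet{lee2023}. Without them, the best guarantee we know is $\tO(\sqrt{dnT}+d\sqrt{kT})$, which follows from general-purpose contextual bandit methods \citep{foster2020,zhang2022}. This bound charges every user for the full dimension, although a user has only to choose among $k$ models.

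In this paper, we determine whether that charge is necessary. The answer has two parts.

If the action sets may depend on past rewards, as the standard linear bandit model allows, it is necessary. We construct an environment with two clusters that forces regret $\Omega(\sqrt{dnT})$, however large $n$ is. The environment tracks what the learner would believe about each user under each candidate pair of models. It shifts the actions so that these beliefs cancel, and the rewards become fair coins whatever the learner plays. This determines the minimax regret up to a logarithmic factor.

If the users and action sets are fixed in advance, it is not necessary. We propose \emph{Sealed Sample Elimination} (SSE) and prove that its regret is $\tO(\sqrt{knT}+kd^2\sqrt T)$. The algorithm never tries to recover the clusters, which may be impossible. It keeps a set of candidate collections of models and lets the candidates bet against one another. To place a bet, a candidate needs an estimate of the current user's identity. This estimate may be very noisy, but it must be unbiased. We obtain it from samples that have been set aside and have never influenced an action.

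We leave two questions open. The additive term $kd^2\sqrt T$ is larger than the known-cluster rate $d\sqrt{kT}$, so we prove optimality of the second result only when there are many users. Also, SSE is not computationally efficient.

\paragraph*{Notation}
We write $[r]=\{1,\ldots,r\}$. The norm $\|\cdot\|$ is Euclidean, and $\B$ is the unit ball of $\R^d$. The symbols $c,c_1,c_2,\ldots$ denote positive universal constants, and $a\lesssim b$ means $a\le cb$. The notation $\tO$ hides logarithmic factors. Throughout, $L=\ln T$.

\section{Related Work}\label{sec:related}

The closest general result is that of \citet{foster2020}, who extend the reduction of \citet{fosterrakhlin2020} from contextual bandits to online regression by means of a log-determinant barrier. Applied to our problem, it gives regret $\tO(\sqrt{dnT}+d\sqrt{kT})$, as does the method of \citet{zhang2022}. We do not claim this upper bound as new. Our contributions are to show that it cannot be improved in adaptive environments, and to improve it in oblivious ones.

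\subsection{Clustered and Multi-Task Bandits}
\citet{gentile2014} assume separated clusters, uniformly random users, and i.i.d.\ actions whose second moment matrix has a positive smallest eigenvalue. \citet{li2019} allow non-uniform user frequencies. \citet{li2025} weaken the conditions on the actions and also treat randomly perturbed adversarial actions. These bounds can be better than ours when the gap and the diversity are large, and they deteriorate as either one vanishes. For a fixed set of unstructured arms, \citet{pal2023} and \citet{lee2023} obtain bounds in which the numbers of users and arms enter additively, and \citet{lu2026} sharpen them. These papers assume random arrivals. \citet{lee2023} pose adversarial arrivals as an open problem.

When the users share a $k$-dimensional subspace, \citet{hu2021} prove an upper bound of $\tO(\sqrt{kdnT}+d\sqrt{kT})$ and a lower bound of $\Omega(k\sqrt{nT}+d\sqrt{kT})$, in our notation. The first terms differ by a factor of $\sqrt{d/k}$. Later work reduces the cost per user for structured action sets \citep{yang2022,duong2024,duong2026}. We show that for adaptive action sets it is the upper bound that is tight.

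\subsection{Sample Splitting and Sequential Tests}
Our algorithm uses several known devices. \citet{ghosh2020} analyze clustered federated learning by splitting each user's data, so that in each iteration one fresh part identifies the user and another updates the shared models. We use a randomized form of this splitting. Opening a fresh copy of a statistic whenever the visible output changes is known in streaming as sketch switching \citep{beneliezer2020}. Products of two independent estimates from one user appear in \citet{kong2020}. We also use the halving argument \citep{littlestone1988}, the truncation method of \citet{catoni2012}, and the dyadic argument behind the Rademacher--Menshov inequality.

\section{Problem Formulation}\label{sec:formulation}

Each user $i\in[n]$ has an unknown parameter $\theta_i\in\B$, and these parameters take at most $k$ distinct values. Equivalently, $\theta_i=\Theta^*u_i$, where $\Theta^*\in\R^{d\times k}$ has columns in $\B$ and $u_i\in\{e_1,\ldots,e_k\}$ indicates the cluster of user $i$. We call a matrix with $k$ columns in $\B$ a \emph{dictionary}.

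In round $t\in[T]$, the environment presents a user $i_t$ and a nonempty finite action set $\cX_t\subset\B$, of any size. The learner plays $x_t\in\cX_t$ and observes
\[
y_t=\langle\theta_{i_t},x_t\rangle+\eta_t .
\]
Given the past and $x_t$, the noise satisfies $\E e^{s\eta_t}\le e^{s^2/2}$ for all $s\in\R$. The regret is
\[
\Reg=\sum_{t=1}^T\max_{x\in\cX_t}\langle\theta_{i_t},x-x_t\rangle .
\]
The learner knows $n,k,d,T$ and may use private randomness. We assume $d\ge2$, $2\le k\le n$ and $T\ge3$.

\begin{definition}
An environment is \emph{adaptive} if $i_t$, $\cX_t$ and the law of the noise may depend on earlier actions and rewards. It is \emph{oblivious} if $i_t$, $\cX_t$ and the conditional law of $y_t$ given $x_t$ are fixed for every $t$ before the first round.
\end{definition}

We write $\Rad$ and $\Rob$ for the minimax expected regret over these two classes. An oblivious sequence may depend on the parameters in any way. By conditioning, upper bounds for oblivious environments also cover random users and action sets drawn independently of the interaction.

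\section{Algorithm}\label{sec:algo}

We first describe a baseline that clusters the users softly, and explain where it pays for the dimension. In Section~\ref{sec:sse}, we add the tests that avoid this payment.

\subsection{Soft Clustering}\label{sec:soft}

Fix a $(1/T)$-net of $\B$ with at most $(3T)^d$ points, and let $\cD$ be the set of dictionaries with columns in the net. Put
\[
P=1+\lfloor\log_2|\cD|\rfloor\lesssim kdL,\qquad J=\lceil\log_2T\rceil,\qquad N=2PJ .
\]
To make rounding to the net harmless, the learner adds an independent standard Gaussian to every reward. In the algorithm and its analysis, $y_t$ denotes this perturbed reward.

After playing in round $t$, the learner draws an independent label $\omega_t$. With probability $1/2$ it equals $0$, and the round is \emph{open}. Otherwise it is uniform on $[N]$, and the sample is \emph{sealed} in \emph{fold} $\omega_t$. The baseline uses only open rounds.

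Let $\cF=\cD\times\{e_1,\ldots,e_k\}^n$. For $f=(\Theta,u_1,\ldots,u_n)\in\cF$, write $f_i=\Theta u_i$. The forecast for the current user is
\begin{equation}\label{eq:forecast}
\widehat\theta_t=\E_{f\sim\mu_t}[f_{i_t}],\qquad
\mu_t(f)\propto\exp\Big(-\frac18\sum_{s<t:\,\omega_s=0}\big(y_s-\langle f_{i_s},x_s\rangle\big)^2\Big).
\end{equation}
Under each dictionary, a user is thus weighted toward the models with the lowest loss on that user's data. The total squared prediction error is of order $\ln|\cF|\le P+n\ln k$. Since this error could point in any of $d$ directions, exploring around the forecast gives regret of order $\sqrt{dT\ln|\cF|}$.

The term $n\ln k$ is the cost of identifying the users. If we knew $\Theta^*$, we would know that the corresponding error lies in a space of dimension about $k$, and we could explore the other directions much less. Our aim is to find dictionaries whose spans can serve this purpose.

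\subsection{Sealed Sample Elimination (SSE)}\label{sec:sse}

SSE runs in phases. Each phase starts with a set $\cV\subseteq\cD$ of candidates and maintains the subset $\cA\subseteq\cV$ of those still \emph{alive}. With these sets taken at the start of round $t$, we write
\[
\Av_t[g]=\frac1{|\cV|}\sum_{\Theta\in\cA}g(\Theta).
\]

\paragraph{Exploration.} We identify a vector $\theta$ with the function $x\mapsto\langle\theta,x\rangle$ on $\cX_t$. Let $F_t$ be the space of all such functions. Let $F_t^\Theta$ be the subspace spanned by $\widehat\theta_t$ and the columns of $\Theta$. For a function space $F$ and a distribution $p$ on $\cX_t$, let $D_F(p)$ be the log-determinant of the Gram matrix in $L^2(p)$ of a fixed basis of $F$, with $D_{\{0\}}=0$. The learner samples its action from
\begin{equation}\label{eq:design}
p_t\in\arg\max_p\ \E_{x\sim p}\langle\widehat\theta_t,x\rangle
+\frac1{\gamma_1|\cV|}\sum_{\Theta\in\cV}D_{F_t^\Theta}(p)+\frac1{\gamma_2}D_{F_t}(p).
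\end{equation}
Note that $p_t$ depends on $\cV$ and not on $\cA$. We write $G_t=\E_{x\sim p_t}[xx^\top]$, and $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(p_t)$. For a vector $\theta$, let $\Pi_t^\Theta\theta$ be the residual of $\theta$ after orthogonal projection in $L^2(p_t)$ onto the span of the columns of $\Theta$. The \emph{error} of a dictionary in round $t$ is
\[
v_t(\Theta)=\|\Pi_t^\Theta\theta_{i_t}\|_t^2\in[0,1].
\]
The true dictionary has no error.

\paragraph{Estimating identities.} Let $\Psi\in\cD$, let $h\in[PJ]$ be a fold, and let $S=\{s<t:i_s=i_t,\ \omega_s\ge h\}$. Define
\begin{align}
A_t(\Psi,h)&=\frac1TI_k+\sum_{s\in S}\Psi^\top G_s\Psi,\qquad
\ell_t(\Psi,h)=\tr\big(A_t(\Psi,h)^{-1}\Psi^\top G_t\Psi\big),\nonumber\\
\widetilde\theta_t(\Psi,h)&=\one\{\ell_t(\Psi,h)\le1\}\,(N-h+1)\,\Psi A_t(\Psi,h)^{-1}\sum_{s\in S:\,\omega_s=h}\Psi^\top x_sy_s .\label{eq:estimate}
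\end{align}
This is an importance-weighted least squares estimate of $\theta_{i_t}$ in the span of $\Psi$, computed from the rewards in fold $h$. It is set to zero when the leverage $\ell_t$ is large.

\paragraph{Betting.} Phase $j$ opens the folds $\cH_j=\{(j-1)J+1,\ldots,jJ\}$. A \emph{witness} is a dictionary together with one fold for each phase, that is, an element $w=(\Psi,h_1,\ldots,h_P)$ of $\cW=\cD\times\cH_1\times\cdots\times\cH_P$. In a round $t$ of phase $j$, the witness bets against $\Theta$ on the part of its estimate that $\Theta$ cannot express. Its bet and its score are
\begin{equation}\label{eq:score}
\psi_t(\Theta,w)=\Pi_t^\Theta\widetilde\theta_t(\Psi,h_j),\qquad
\varphi_t(\Theta,w)=\clip\big(\lambda\one\{\omega_t=0\}\psi_t(x_t)y_t\big)-2\lambda^2\|\psi_t\|_t^2 .
\end{equation}
Here $\psi_t(x_t)$ is the value of the function $\psi_t=\psi_t(\Theta,w)$ at $x_t$, $\clip$ is the projection onto $[-1,1]$, and $\lambda=1/(96L\sqrt{kn})$. We combine the witnesses by exponential weights and eliminate a dictionary when the combined bets against it have multiplied their stake by $T$. Algorithm~\ref{alg:sse} gives the details.

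\begin{algorithm}[ht]
\caption{Sealed Sample Elimination (SSE)}\label{alg:sse}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\gamma_1,\gamma_2>0$
\STATE $j\leftarrow1$, \ $\cV\leftarrow\cD$, \ $\cA\leftarrow\cD$, \ $M(\Theta)\leftarrow1$ for all $\Theta$, \ $W\leftarrow$ uniform on $\cW$
\FOR{$t=1,\ldots,T$}
\STATE observe $i_t,\cX_t$; compute $\widehat\theta_t$ by \eqref{eq:forecast} and $p_t$ by \eqref{eq:design}
\STATE play $x_t\sim p_t$, record the perturbed reward $y_t$, and draw $\omega_t$
\STATE $M(\Theta)\leftarrow M(\Theta)\,\E_{w\sim W}\,e^{\varphi_t(\Theta,w)}$ for all $\Theta\in\cA$
\STATE $W(w)\leftarrow W(w)\exp(\Av_t[\varphi_t(\cdot,w)])$ for all $w$, then normalize $W$
\STATE remove from $\cA$ every $\Theta$ with $M(\Theta)\ge T$
\STATE \textbf{if} $\cA=\emptyset$, \textbf{then} stop and play arbitrarily in the remaining rounds
\STATE \textbf{if} $|\cA|\le|\cV|/2$, \textbf{then} $j\leftarrow j+1$, \ $\cV\leftarrow\cA$, \ $M(\Theta)\leftarrow1$ for all $\Theta\in\cV$
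\ENDFOR
\end{algorithmic}
\end{algorithm}

Each phase at least halves $\cV$, so there are at most $P$ phases. At the start of every round, $|\cA|>|\cV|/2$.

\subsection{Implementation of SSE}

Given a dictionary, the weights in \eqref{eq:forecast} factor over the users, so the assignments need not be enumerated. Problem \eqref{eq:design} is a concave program. The expensive step is the enumeration of $\cD$ and $\cW$, whose sizes are $\exp(\tO(kd))$. The baseline of Section~\ref{sec:soft} is obtained by deleting lines 6--10 and taking $\gamma_1=\gamma_2$.

\section{Theoretical Guarantees}\label{sec:theory}

We treat adaptive environments in Section~\ref{sec:adaptive} and oblivious ones in Section~\ref{sec:oblivious}. Section~\ref{sec:subspace} extends both results to shared subspaces.

\subsection{Adaptive Environments}\label{sec:adaptive}

All of our adaptive lower bounds come from one family of instances.

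\begin{theorem}\label{thm:lower}
Let $b$ be an integer with $1\le b\le d-1$. For every learner there is an adaptive environment in which the parameters take at most $2^b$ distinct values and span at most $b+1$ dimensions, and
\[
\E\,\Reg\ge\frac1{24}\min\big\{T,\sqrt{bdnT}\big\}.
\]
In this environment the rewards are $\pm1$, the users arrive in cyclic order, and each action set is a function of the current user's own past actions and rewards.
\end{theorem}

We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. For $b=1$ the instance has two clusters and at most $d$ actions per round. A separation assumption would not help. The two parameters have norm at most $1/2$, so one extra coordinate that no action uses can place them at distance at least $1$.

\begin{corollary}\label{cor:adaptive}
If $k\le2^{d-1}$, then
\[
\min\big\{T,\ \sqrt{dnT\ln k}+d\sqrt{kT}\big\}\ \lesssim\ \Rad\ \lesssim\ \min\big\{T,\ \sqrt{dnT\ln k}+d\sqrt{kT\ln T}\big\}.
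\]
\end{corollary}

We prove Corollary~\ref{cor:adaptive} in Appendix~\ref{app:adaptive}. The term that depends on $n$ is tight up to a constant. For $k=2$, $n\ge d$ and $T\ge dn$, the minimax regret is of order $\sqrt{dnT}$ up to a logarithm. Knowing the models would reduce it to $\tO(\sqrt{nT})$, and knowing the clusters would reduce it to $\tO(d\sqrt T)$. The joint problem is therefore polynomially harder than the sum of its two halves when $n\ge d^2$.

\subsection{Oblivious Environments}\label{sec:oblivious}

We analyze the tests under the following condition. Lemma~\ref{lem:round} shows that it can be arranged at an additive cost of $\mathcal O(\sqrt T)$ in regret, so the corollaries do not assume it.

\begin{assumption}\label{asm:net}
We have $\theta_i=\Theta^*u_i\in\B$ for all $i$, where $\Theta^*\in\cD$ and $\|u_i\|\le1$. Given the past and $x_t$, the perturbed reward satisfies $\E\exp\big(s(y_t-\langle\theta_{i_t},x_t\rangle)\big)\le e^{s^2}$ for all $s\in\R$.
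\end{assumption}

The main step is to show that the surviving dictionaries have small total error. Put
\[
\cE=P\sqrt{kn}\,L^2+kP^2L^5 .
\]

\begin{theorem}\label{thm:elim}
Suppose that the environment is oblivious, Assumption~\ref{asm:net} holds, and $n\le T$. Run SSE with any $\gamma_1,\gamma_2>0$. With probability at least $1-4P/T$, the set $\cA$ is never empty, and there is a set $Q$ of at most $64knL$ rounds such that
\[
\sum_{t\notin Q}\Av_t[v_t]\lesssim\cE .
\]
\end{theorem}

We prove Theorem~\ref{thm:elim} in Appendix~\ref{app:elim}. The bound grows as $\sqrt n$, whereas the bound on the forecast error grows as $n$. The reason is as follows. A witness that uses $\Theta^*$ has nearly unbiased estimates, so it earns about $\lambda$ times the total error. The variance of its estimates is large, about $Pkn$ in total, but it enters the score with the factor $\lambda^2$. No witness can earn more than about $P$, because the dictionaries that lose are eliminated. The total error is thus at most about $P/\lambda+\lambda Pkn$.

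\begin{corollary}\label{cor:oblivious}
Let $k\le d$, $\gamma_1=\sqrt{kT/\ln|\cF|}$ and $\gamma_2=\sqrt{dT/\cE}$. In every oblivious environment, SSE satisfies
\[
\E\,\Reg\lesssim\sqrt{knT\ln k}+kd^2\sqrt T\,(\ln T)^{7/2}+kn\ln T .
\]
Moreover, $\Rob\gtrsim\min\{T,\sqrt{knT}\}$.
\end{corollary}

We prove Corollary~\ref{cor:oblivious} in Appendix~\ref{app:oblivious}. If $kn\le T$, then $kn\le\sqrt{knT}$. Otherwise the regret is at most $2T\le2\sqrt{knT}$. For $k>d$, the baseline already has regret $\tO(\sqrt{knT}+d\sqrt{kT})$. So in all cases
\[
\Rob=\tO\big(\sqrt{knT}+kd^2\sqrt T\big).
\]
For $k\le d$, the lower bound holds even when the models are known. With $n\ge kd^4$ users, not knowing the models therefore costs only logarithmic factors. If also $T\ge dn$, then $\Rad$ exceeds $\Rob$ by a factor of $\sqrt{d/k}$, up to logarithms. The proof of Theorem~\ref{thm:elim} breaks down in an adaptive environment at one point: such an environment sees the sealed rewards, so they can influence the actions.

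\subsection{Shared Subspaces}\label{sec:subspace}

Now suppose only that $\theta_1,\ldots,\theta_n\in\B$ lie in an unknown subspace of dimension $k\le d$. Let $\Rad'$ and $\Rob'$ be the corresponding minimax regrets.

\begin{corollary}\label{cor:subspace}
We have
\begin{gather*}
\min\big\{T,\sqrt{kd(n+d)T}\big\}\lesssim\Rad'\lesssim\sqrt{kd(n+d)T\ln T},\\
\Rob'\lesssim k\sqrt{nT\ln T}+kd^2\sqrt T\,(\ln T)^{7/2}+kn\ln T .
\end{gather*}
\end{corollary}

We prove Corollary~\ref{cor:subspace} in Appendix~\ref{app:subspace}. In Theorem~\ref{thm:lower}, each action set depends only on that user's history. The lower bound therefore also applies when all users act in parallel, as in \citet{hu2021}, and it matches their upper bound up to logarithmic factors.

\section{Conclusions and Future Work}

We have determined the cost per user of online clustering of bandits without separation or diversity. It is governed by the dimension in adaptive environments and by the number of clusters in oblivious ones. It remains to find the optimal additive term in the oblivious case, and to decide whether a dimension-free cost per user is achievable in polynomial time.

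\appendix
\section*{Appendix}

We write $\E_t$ for the expectation given everything that precedes the draw of $x_t$, including $i_t$ and $\cX_t$. We abbreviate $\vartheta_t=\theta_{i_t}$ and $r_t=\vartheta_t-\widehat\theta_t$. Under Assumption~\ref{asm:net}, $\E_t[y_t\mid x_t]=\langle\vartheta_t,x_t\rangle$ and $\E_t[y_t^2\mid x_t]\le3$. If SSE stops in line 9, sums of quantities computed by the algorithm end at that round.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put
\[
K=\Big\lfloor\frac d{b+1}\Big\rfloor\ge\frac d{4b},\qquad \tau=\Big\lceil\frac Tn\Big\rceil,\qquad \Delta=\frac14\min\Big\{\frac1b,\sqrt{\frac K\tau}\Big\}.
\]
We use $K$ disjoint blocks of $b+1$ coordinates. The users arrive in cyclic order, so each appears at most $\tau$ times.

\paragraph{The instance:} Draw a block $a^*\in[K]$ and vectors $z_1,\ldots,z_n\in\{\pm1\}^b$ independently and uniformly. The parameter $\theta_i$ equals $\sqrt2\Delta(\sqrt b\,z_i,\,b)$ on block $a^*$ and zero elsewhere. Then $\|\theta_i\|=2\Delta b\le1/2$, and the parameters take at most $2^b$ values in a space of dimension $b+1$.

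For every user $i$ and block $a$, the environment keeps a distribution $q_{i,a}$ on $\{\pm1\}^b$, initially uniform, with mean $m_{i,a}\in[-1,1]^b$. User $i$ is offered one action for each pair $(a,\sigma)\in[K]\times\{\pm1\}^b$. This action equals
\[
\frac1{\sqrt2}\Big(\frac\sigma{\sqrt b},\ -\frac{\langle\sigma,m_{i,a}\rangle}b\Big)
\]
on block $a$ and zero elsewhere, so it lies in $\B$. Its reward is $\pm1$, with mean
\begin{equation}\label{eq:mean}
\Delta\,\one\{a=a^*\}\,\langle\sigma,z_i-m_{i,a}\rangle\in[-1/2,1/2].
\end{equation}
The noise condition holds by Hoeffding's lemma. After user $i$ plays $(a,\sigma)$ and receives $y$, the environment updates
\begin{equation}\label{eq:update}
q_{i,a}(z)\leftarrow q_{i,a}(z)\big(1+y\Delta\langle\sigma,z-m_{i,a}\rangle\big),\qquad z\in\{\pm1\}^b .
\end{equation}
The factors are positive and have mean one under $q_{i,a}$, so the result is again a distribution.

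\paragraph{The history is independent of $a^*$:} We bound the regret averaged over $a^*$ and $z=(z_1,\ldots,z_n)$, so we may take the learner to be deterministic. The actions and action sets are then fixed functions of past rewards. Compare \eqref{eq:mean} with \eqref{eq:update}. Given $(a^*,z)$, a reward sequence $y_1,\ldots,y_t$ has probability
\[
2^{-t}\prod_{i=1}^n2^b\,q_{i,a^*}(z_i),
\]
where $q_{i,a^*}$ is taken after round $t$. Averaging over $z$ gives $2^{-t}$. So the rewards are independent fair signs, independent of $a^*$. This has two consequences. First, the expected total reward of the learner is zero. Second, the number $N_i$ of times that user $i$ plays in block $a^*$ satisfies $\E N_i\le\tau/K$.

\paragraph{Reward of the best action:} Fix a round, let $i$ be its user, and write $m=m_{i,a^*}$. By \eqref{eq:mean}, the best mean reward is
\[
\Delta\sum_{l=1}^b|z_{il}-m_l|=\Delta\sum_{l=1}^b(1-z_{il}m_l).
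\]
Fix $l$, and let $z'$ be $z$ with the entry $z_{il}$ flipped. Write $\Prob_{a^*,z}$ for the law of the history. For $\pm1$ variables with means $\nu,\nu'\in[-1/2,1/2]$, the KL divergence is at most the $\chi^2$ divergence, which is at most $\frac43(\nu-\nu')^2$. By the chain rule,
\[
\mathrm{KL}(\Prob_{a^*,z}\,\|\,\Prob_{a^*,z'})\le\tfrac{16}3\Delta^2\,\E[N_i\mid a^*,z].
\]
Given $a^*$, the number $m_l\in[-1,1]$ is a function of the history. Pairing $z$ with $z'$ and using the inequalities of Pinsker and Jensen, we get
\[
\E[z_{il}m_l]\le\E\,\mathrm{TV}(\Prob_{a^*,z},\Prob_{a^*,z'})\le\sqrt{\frac{8\Delta^2\tau}{3K}}\le\frac1{\sqrt6}<\frac12 .
\]
The average regret is therefore at least $T\Delta b/2=\frac T8\min\{1,b\sqrt{K/\tau}\}$. If $T<n$, this equals $T/8$. Otherwise $\tau\le2T/n$, and $b\sqrt K\ge\frac12\sqrt{bd}$ gives the stated bound. Some choice of $(a^*,z)$ attains at least the average. \qed

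\section{Proof of Corollary~\ref{cor:adaptive}}\label{app:adaptive}

Theorem~\ref{thm:lower} with $b=\lfloor\log_2k\rfloor$ gives the first term of the lower bound. For the second, let only $k$ users appear and take $b=d-1$. These users have at most $k$ distinct parameters, and the others can copy one of them.

For the upper bound we use three lemmas, which hold in adaptive environments and which we need again in Appendix~\ref{app:oblivious}. Given $\theta_1',\ldots,\theta_n'\in\B$, define the \emph{rounded process} by adding $\langle\theta'_{i_t}-\theta_{i_t},x_t\rangle$ to each perturbed reward. The environment still reacts to the actions and the original rewards. Let $\Reg'$ be the regret in this process, measured with the parameters $\theta_i'$.

\begin{lemma}\label{lem:round}
If $\|\theta_i'-\theta_i\|\le\epsilon$ for all $i$, then $\E\,\Reg\le\E\,\Reg'+2\epsilon T+\epsilon T^{3/2}$.
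\end{lemma}

Round each model to the net, so that $\epsilon=1/T$. The rounded process satisfies Assumption~\ref{asm:net}, its parameters are given by an element of $\cF$, and it is oblivious if the original environment is. The cost is $\mathcal O(\sqrt T)$.

\begin{lemma}\label{lem:forecast}
Suppose that Assumption~\ref{asm:net} holds and $f^*=(\Theta^*,u_1,\ldots,u_n)\in\cF$. Then $\E\sum_t\|r_t\|_t^2\le40\ln|\cF|$.
\end{lemma}

Let $\gap_t=\max_{x\in\cX_t}\langle\vartheta_t,x\rangle-\E_t\langle\vartheta_t,x_t\rangle\in[0,2]$, so that $\E\,\Reg=\E\sum_t\gap_t$.

\begin{lemma}\label{lem:design}
Let $k'=\min\{k+1,d\}$. In every round played according to \eqref{eq:design},
\[
\gap_t\le\frac{k'+1}{\gamma_1}+\frac d{\gamma_2}+\gamma_1\|r_t\|_t^2+\gamma_2\,\Av_t\big[\min\{v_t,\|r_t\|_t^2\}\big].
\]
\end{lemma}

Run the baseline with $\gamma_1=\gamma_2=\gamma=\sqrt{dT/\ln|\cF|}$. By the three lemmas, its expected regret is at most
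\[
\frac{(2d+1)T}\gamma+80\gamma\ln|\cF|+\mathcal O(\sqrt T)\lesssim\sqrt{dT(kdL+n\ln k)} .
\]
This holds for every $k$. Together with $\Reg\le2T$, it proves the corollary. \qed

\subsection{Proof of Lemma~\ref{lem:round}}
Consider the joint law of the users, action sets, actions, labels, original rewards and perturbed rewards. The two processes differ only in that a unit-variance Gaussian is shifted by at most $\epsilon$ in each round. Their KL divergence is at most $T\epsilon^2/2$, so their total variation distance is at most $\epsilon\sqrt T/2$. The regret lies in $[0,2T]$, and replacing $\theta_i$ by $\theta_i'$ in its definition changes it by at most $2\epsilon T$. \qed

\subsection{Proof of Lemma~\ref{lem:forecast}}
This is the usual analysis of exponential weights. Let $\delta_t(f)=\langle f_{i_t}-\vartheta_t,x_t\rangle\in[-2,2]$ and $\eta'_t=y_t-\langle\vartheta_t,x_t\rangle$. The squared loss of $f$ exceeds that of $f^*$ by $\delta_t^2-2\delta_t\eta_t'$, and
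\[
\E_t\big[e^{-(\delta_t^2-2\delta_t\eta'_t)/8}\mid x_t\big]\le e^{-\delta_t^2/16}\le1-\delta_t^2/20 .
\]
Let $Z_t$ be the average over $f\in\cF$ of $\exp\big(-\frac18\sum_{s<t:\,\omega_s=0}(\delta_s^2-2\delta_s\eta'_s)\big)$. A round is open with probability $1/2$, so by Jensen's inequality
\[
\E_t\ln\frac{Z_{t+1}}{Z_t}\le-\frac1{40}\E_{f\sim\mu_t}\|f_{i_t}-\vartheta_t\|_t^2\le-\frac1{40}\|r_t\|_t^2 .
\]
Sum over $t$, using $Z_1=1$ and $Z_t\ge1/|\cF|$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}
We adapt the argument of \citet{foster2020} to two barriers. The objective in \eqref{eq:design} is upper semicontinuous and is finite at the uniform distribution. So a maximizer exists, and all its Gram matrices are nonsingular. For one of the spaces $F$, let $\phi(x)$ be the vector of basis functions and put $\kappa_F(x)=\phi(x)^\top(\E_{p_t}\phi\phi^\top)^{-1}\phi(x)$. Then $|g(x)|\le\sqrt{\kappa_F(x)}\,\|g\|_t$ for $g\in F$. The derivative of $D_F$ at $p_t$ toward the point mass at $x$ is $\kappa_F(x)-\dim F$. Optimality of $p_t$ gives, for every $x\in\cX_t$,
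\begin{equation}\label{eq:kkt}
\E_t\langle\widehat\theta_t,x-x_t\rangle+\frac{\Av_t[\kappa_{F_t^\Theta}(x)]}{\gamma_1}+\frac{\kappa_{F_t}(x)}{\gamma_2}\le\frac{k'}{\gamma_1}+\frac d{\gamma_2},
\end{equation}
where we dropped the nonnegative terms with $\Theta\in\cV\setminus\cA$.

Fix $\Theta\in\cA$ and write $r_t=g+e$, where $g$ is the projection of $r_t$ onto $F_t^\Theta$. Then $\|g\|_t\le\|r_t\|_t$. Since $F_t^\Theta$ contains $\widehat\theta_t$ and the columns of $\Theta$, we also have $\|e\|_t^2\le\min\{v_t(\Theta),\|r_t\|_t^2\}$. By the AM--GM inequality,
\[
\langle r_t,x\rangle\le\frac{\kappa_{F_t^\Theta}(x)}{2\gamma_1}+\frac{\gamma_1}2\|r_t\|_t^2+\frac{\kappa_{F_t}(x)}{\gamma_2}+\frac{\gamma_2}4\min\{v_t(\Theta),\|r_t\|_t^2\}.
\]
Average this uniformly over $\cA$. As $|\cA|\ge|\cV|/2$, the average of a nonnegative term is at most twice its $\Av_t$. Now add \eqref{eq:kkt} and the bound $-\E_t\langle r_t,x_t\rangle\le\|r_t\|_t\le1/\gamma_1+\gamma_1\|r_t\|_t^2/4$, and let $x$ be the best action. \qed

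\section{Proof of Theorem~\ref{thm:elim}}\label{app:elim}

Let $\cV_j$ be the candidate set of phase $j$, let $\Gamma_t=\Theta^{*\top}G_t\Theta^*$, and let $\Lambda=64kL$. We use three lemmas, proved in the subsections below.

\paragraph{No witness earns much:} With $\psi_t=\psi_t(\Theta,w)$, define
\[
g_t(\Theta,w)=\frac\lambda2\langle\psi_t,\vartheta_t\rangle_t-4\lambda^2\|\psi_t\|_t^2 .
\]

\begin{lemma}\label{lem:bets}
With probability at least $1-(P+1)/T$, the dictionary $\Theta^*$ is never eliminated, and $\sum_t\Av_t[g_t(\cdot,w)]\le c_1PL$ for all $w\in\cW$.
\end{lemma}

\paragraph{Few rounds have large leverage:}

\begin{lemma}\label{lem:leverage}
With probability at least $1-1/T$, every user $i$ satisfies
\[
\sum_{t:\,i_t=i}\ \max_{h\in[PJ]}\min\{1,\ell_t(\Theta^*,h)\}\le\Lambda .
\]
\end{lemma}

\paragraph{Every phase has a good fold:} Fix a fold $h$, and write $A_t=A_t(\Theta^*,h)$ and $\ell_t=\ell_t(\Theta^*,h)$. For a round $s$ with $\omega_s\ge h$, put
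\[
\zeta_s=(N-h+1)\one\{\omega_s=h\}\,\Theta^{*\top}x_sy_s-\Gamma_su_{i_s}.
\]
If $\ell_t\le1$, then \eqref{eq:estimate} gives
\begin{equation}\label{eq:decomp}
\widetilde\theta_t(\Theta^*,h)=\vartheta_t+\beta_t+\xi_t,\qquad
\beta_t=-\frac1T\Theta^*A_t^{-1}u_{i_t},\qquad
\xi_t=\Theta^*A_t^{-1}\sum_{s<t:\,i_s=i_t,\ \omega_s\ge h}\zeta_s .
\end{equation}
Since $\Gamma_t\preceq\ell_tA_t$ and $A_t\succeq I_k/T$, we have $\|\beta_t\|_t^2\le1/T$ in such rounds.

Call a round $t$ of phase $j$ \emph{regular} for $h\in\cH_j$ if $\ell_t\le1$ and $\sum_{s\le t:\,i_s=i_t}\min\{1,\ell_s\}\le\Lambda$.

\begin{lemma}\label{lem:fold}
With probability at least $1-P/T$, every phase $j$ that starts has a fold $h_j\in\cH_j$ and numbers $\Xi_j(\Theta)\ge0$, with $|\cV_j|^{-1}\sum_{\Theta\in\cV_j}\Xi_j(\Theta)\le c_2kPL^5$, such that for all $\tau\le T$ and $\Theta\in\cV_j$,
\begin{align}
\Big|\sum_t\langle\xi_t,\Pi_t^\Theta\vartheta_t\rangle_t\Big|&\le\Xi_j(\Theta)+\frac14+\frac14\sum_tv_t(\Theta),\label{eq:cross}\\
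\sum_t\|\xi_t\|_t^2&\le c_2PL^2\Big(1+\sum_t\ell_t\Big).\label{eq:var}
\end{align}
Here $\xi_t$ and $\ell_t$ are computed with fold $h_j$, and the sums are over the rounds $t\le\tau$ of phase $j$ that are regular for $h_j$.
\end{lemma}

\paragraph{Combining the bounds:} The three events hold together with probability at least $1-4P/T$, and we work on their intersection. Take the witness $w=(\Theta^*,h_1,\ldots,h_P)$, with arbitrary folds for phases that never start. Lemma~\ref{lem:bets} applies to it because that lemma covers all witnesses at once. In phase $j$, compute $\ell_t$ and $\xi_t$ with fold $h_j$, and let $Q=\{t:\ell_t>1\}$. By Lemma~\ref{lem:leverage}, we have $|Q|\le n\Lambda$ and $\sum_{t\notin Q}\ell_t\le n\Lambda$, and every round outside $Q$ is regular.

For $t\in Q$, the bet is zero and $g_t=0$. For $t\notin Q$, we use \eqref{eq:decomp} and the fact that $\Pi_t^\Theta$ is an orthogonal projection:
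\begin{align*}
\langle\psi_t,\vartheta_t\rangle_t&=v_t+\langle\beta_t+\xi_t,\Pi_t^\Theta\vartheta_t\rangle_t\ge\tfrac34v_t-\tfrac1T+\langle\xi_t,\Pi_t^\Theta\vartheta_t\rangle_t,\\
\|\psi_t\|_t^2&\le3\big(v_t+\tfrac1T+\|\xi_t\|_t^2\big).
\end{align*}
Since $24\lambda\le1/4$, it follows that
\[
\frac2\lambda g_t(\Theta,w)\ge\frac12v_t(\Theta)-\frac2T+\langle\xi_t,\Pi_t^\Theta\vartheta_t\rangle_t-24\lambda\|\xi_t\|_t^2 .
\]
Each $\Theta\in\cV_j$ is alive during an initial segment of phase $j$. Sum the last inequality over the rounds of that segment outside $Q$, and apply \eqref{eq:cross} and \eqref{eq:var}. Then average over $\cV_j$ and sum over $j$. With Lemma~\ref{lem:bets}, this gives
\[
\frac14\sum_{t\notin Q}\Av_t[v_t]\le\frac{2c_1PL}\lambda+2+P\Big(c_2kPL^5+\frac14\Big)+24\lambda c_2PL^2(P+n\Lambda).
\]
For $\lambda=1/(96L\sqrt{kn})$, the right side is at most a constant times $\cE$. \qed

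\subsection{Proof of Lemma~\ref{lem:bets}}
For all real $x$,
\begin{equation}\label{eq:clip}
e^{\pm\clip(x)}\le1\pm x+x^2 .
\end{equation}
By symmetry it suffices to check the upper sign. The inequality is standard on $[-1,1]$. For $x>1$ the right side exceeds $3>e$, and for $x<-1$ it exceeds $1$.

Fix $\Theta$ and $w$, and let $X_t=\lambda\one\{\omega_t=0\}\psi_t(x_t)y_t$. The function $\psi_t$ is determined before $x_t$ is drawn, so
\[
\E_tX_t=\frac\lambda2\langle\psi_t,\vartheta_t\rangle_t,\qquad \E_tX_t^2\le2\lambda^2\|\psi_t\|_t^2 .
\]
By \eqref{eq:clip} and $1+x\le e^x$,
\begin{equation}\label{eq:mgf}
\E_te^{\varphi_t}\le\exp\Big(\frac\lambda2\langle\psi_t,\vartheta_t\rangle_t\Big),\qquad \E_te^{g_t-\varphi_t}\le1 .
\end{equation}

For $\Theta=\Theta^*$, every bet is orthogonal to $\vartheta_t$. So within each phase $M(\Theta^*)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it reaches $T$ in some phase with probability at most $P/T$.

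Next, let $W_t$ be the witness distribution at the start of round $t$. Telescoping line 7 gives, for every $w$,
\[
\sum_t\Av_t[\varphi_t(\cdot,w)]\le\ln|\cW|+\sum_t\ln\E_{w'\sim W_t}e^{\Av_t[\varphi_t(\cdot,w')]}
\le\ln|\cW|+\sum_t\Av_t\big[\ln\E_{w'\sim W_t}e^{\varphi_t(\cdot,w')}\big].
\]
The second step uses the convexity of log-sum-exp, with $\Av_t$ viewed as an average over $\cV$ in which eliminated dictionaries contribute the zero function. Over phase $j$, the last sum equals the average over $\Theta\in\cV_j$ of the final value of $\ln M(\Theta)$ in that phase. Since $\varphi_t\le1$ and $M(\Theta)<T$ before each update, this average is at most $1+L$. Hence
\[
\sum_t\Av_t[\varphi_t(\cdot,w)]\le\ln|\cW|+P(1+L).
\]

Finally, by \eqref{eq:mgf} and convexity, $\exp\big(\sum_{s\le t}\Av_s[g_s(\cdot,w)-\varphi_s(\cdot,w)]\big)$ is a supermartingale for each $w$. By Markov's inequality and a union bound, with probability at least $1-1/T$ its final value is at most $T|\cW|$ for all $w$. The lemma follows because $\ln|\cW|\le P+P\ln J\lesssim PL$. \qed

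\subsection{Proof of Lemma~\ref{lem:leverage}}
Fix a user and consider only that user's rounds. Define
\[
\underline A_t=\frac1TI_k+\sum_{s<t:\,\omega_s>PJ}\Gamma_s,\qquad a_t=\min\{1,\tr(\underline A_t^{-1}\Gamma_t)\}.
\]
For every $h\le PJ$ we have $A_t(\Theta^*,h)\succeq\underline A_t$, so it suffices to bound $\sum_ta_t$.

When $\omega_t>PJ$, the quantity $\ln\det(T\underline A_t)$ increases by at least $\ln(1+a_t)\ge a_t/2$. It starts at zero. Since $\tr\Gamma_s\le k$, it never exceeds $k\ln(1+T^2)\le3kL$. Hence $\sum_ta_t\one\{\omega_t>PJ\}\le6kL$.

The number $a_t$ is determined before $\omega_t$, and $\Prob(\omega_t>PJ)=1/4$. Using $1-e^{-a}\ge a/2$ on $[0,1]$, we get
\[
\E_t\exp\big(a_t/8-a_t\one\{\omega_t>PJ\}\big)\le e^{a_t/8}(1-a_t/8)\le1 .
\]
So with probability at least $1-T^{-2}$ we have $\sum_ta_t\le48kL+16L\le\Lambda$. A union bound over the $n\le T$ users completes the proof. \qed

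\subsection{Proof of Lemma~\ref{lem:fold}}
This is the only step that uses obliviousness. The end of a phase depends on the folds opened in it, so we first remove this dependence.

\paragraph{The frozen run:} Because the environment is oblivious, we can generate $(x_t,y_t)$ as a fixed function of $t$, $p_t$ and a uniform seed $U_t$. The seeds are independent of one another and of the labels. Fix $j\le P$. The \emph{frozen run} uses the same seeds and labels as SSE, but skips lines 6--10 from the start of phase $j$ onward. Its phase $j$ lasts until round $T$. Since $p_t$ does not depend on $\cA$, $M$ or $W$, the two runs have the same distributions $p_t$, actions and rewards until the real phase $j$ ends. The regular rounds of the real phase are thus an initial segment of those of the frozen phase. It suffices to prove \eqref{eq:cross} and \eqref{eq:var} for the frozen run, to which all symbols now refer.

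For $h\ge1$, let $\cG_h$ be the $\sigma$-field generated by
\[
\big(\min\{\omega_t,h\},\ U_t\one\{\omega_t<h\}\big)_{t\le T}.
\]
These $\sigma$-fields increase with $h$. Fix $h\in\cH_j$. The forecasts use only open samples. The phases before $j$ use only open samples, samples in folds $h'<h$, the indicators $\one\{\omega_s\ge h'\}$ for those folds, and earlier matrices $G_s$. By induction on $t$, the start of phase $j$, the set $\cV_j$ and all of $p_1,\ldots,p_T$ are $\cG_h$-measurable. So are $A_t$, $\ell_t$, $\Pi_t^\Theta$, $v_t$ and the set $\cT$ of rounds that are regular for $h$. If phase $j$ never starts, there is nothing to prove.

Condition on $\cG_h$. The triples $(\omega_s,x_s,y_s)$ with $\omega_s\ge h$ are then independent. In each, $\omega_s$ is uniform on $\{h,\ldots,N\}$ and independent of $(x_s,y_s)$, and $x_s\sim p_s$. The vectors $\zeta_s$ are therefore independent, with
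\[
\E[\zeta_s\mid\cG_h]=0,\qquad \E[\zeta_s\zeta_s^\top\mid\cG_h]\preceq3N\Gamma_s .
\]
It follows that the vectors $\xi_t$ are centered, that those of different users are independent, and that
\begin{equation}\label{eq:xi}
\E\big[\|\xi_t\|_t^2\mid\cG_h\big]\le3N\tr(A_t^{-1}\Gamma_t)=3N\ell_t .
\end{equation}
Below, all sums over rounds are restricted to $\cT$. We use twice the fact that nonnegative numbers $b_1,b_2,\ldots$ satisfy
\begin{equation}\label{eq:log}
\sum_l\frac{b_l}{1+b_1+\cdots+b_l}\le\ln\Big(1+\sum_lb_l\Big).
\end{equation}

\paragraph{Bound on the squares:} Let
\[
\Upsilon=\sum_t\frac{\|\xi_t\|_t^2}{1+\sum_{s\le t}\ell_s}.
\]
For every $\tau$ we have $\sum_{t\le\tau}\|\xi_t\|_t^2\le\Upsilon\,(1+\sum_{t\le\tau}\ell_t)$. By \eqref{eq:xi} and \eqref{eq:log},
\[
\E[\Upsilon\mid\cG_h]\le3N\ln(1+T)\lesssim PL^2 .
\]

\paragraph{Bound on the cross term:} Fix $\Theta\in\cV_j$. For an interval $I$ of rounds, put
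\[
Z(I)=\sum_{t\in I}\langle\xi_t,\Pi_t^\Theta\vartheta_t\rangle_t,\qquad V(I)=\sum_{t\in I}v_t(\Theta).
\]
By Cauchy--Schwarz, the square of one user's contribution to $Z(I)$ is at most $(\sum_tv_t)(\sum_t\|\xi_t\|_t^2)$, with both sums over that user's rounds in $I$. By \eqref{eq:xi} and regularity, the second factor has conditional mean at most $3N\Lambda$. The contributions of different users are centered and independent, so
\[
\E[Z(I)^2\mid\cG_h]\le3N\Lambda\,V(I).
\]
The dyadic intervals contained in $[T]$ have $m=1+\lfloor\log_2T\rfloor$ possible lengths. Define
\[
\Xi(\Theta)=m\sum_{I\subseteq[T]\text{ dyadic}}\frac{Z(I)^2}{1+V([1,\max I])}.
\]
Applying \eqref{eq:log} to the intervals of each length gives
\[
\E[\Xi(\Theta)\mid\cG_h]\le3N\Lambda m^2\ln(1+T)\lesssim kPL^5 .
\]
Every interval $[1,\tau]$ is a disjoint union of at most $m$ dyadic intervals, each ending by round $\tau$. By Cauchy--Schwarz, $Z([1,\tau])^2\le\Xi(\Theta)\big(1+V([1,\tau])\big)$. By the AM--GM inequality,
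\[
|Z([1,\tau])|\le\Xi(\Theta)+\tfrac14+\tfrac14V([1,\tau]).
\]

\paragraph{Choosing the fold:} Call $h$ \emph{good} if $\Upsilon\le c_2PL^2$ and the average of $\Xi(\Theta)$ over $\cV_j$ is at most $c_2kPL^5$. A good fold satisfies \eqref{eq:cross} and \eqref{eq:var}. For $c_2$ large enough, Markov's inequality gives $\Prob(h\text{ is good}\mid\cG_h)\ge1/2$. Whether $h$ is good is determined by $\cG_{h+1}$. Conditioning successively on the $J$ folds in $\cH_j$, we find that none is good with probability at most $2^{-J}\le1/T$. A union bound over $j\le P$ completes the proof. \qed

\section{Proof of Corollary~\ref{cor:oblivious}}\label{app:oblivious}

If $n>T$, the upper bound is trivial. Otherwise we pass to the rounded process by Lemma~\ref{lem:round}. The failure event of Theorem~\ref{thm:elim} contributes at most $2T\cdot4P/T=8P$ to the expected regret. Outside that event, we bound $\gap_t$ by $2$ for $t\in Q$ and by Lemma~\ref{lem:design} for $t\notin Q$. Lemma~\ref{lem:forecast} and Theorem~\ref{thm:elim} then give
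\begin{align}
\E\,\Reg&\lesssim\frac{kT}{\gamma_1}+\gamma_1\ln|\cF|+\frac{dT}{\gamma_2}+\gamma_2\cE+knL+P+\sqrt T\nonumber\\
&\lesssim\sqrt{kT\ln|\cF|}+\sqrt{dT\cE}+knL+P .\label{eq:master}
\end{align}
Since $P\lesssim kdL$ and $k\le d$, the AM--GM inequality gives
\[
d\cE\lesssim kd^2L^3\sqrt{kn}+k^3d^3L^7\lesssim kn+k^2d^4L^7 .
\]
Substituting this and $\ln|\cF|\le P+n\ln k$ in \eqref{eq:master} proves the upper bound.

The lower bound follows from a standard result \citep[Theorem 5.1 and its proof]{auer2002}. For $k\ge2$ arms and $\tau\ge1$ rounds, there is an $\epsilon\le1/2$ with the following property. If a uniformly random arm has Bernoulli rewards with mean $1/2+\epsilon$ and the others have mean $1/2$, then every learner has expected regret at least $c\min\{\tau,\sqrt{k\tau}\}$. Subtract $1/2$ from the rewards. This is an instance of our problem with actions $e_1,\ldots,e_k$ and models $\epsilon e_1,\ldots,\epsilon e_k$. Give each of $n'=\min\{n,T\}$ users an independent uniform model and $\tau=\lfloor T/n'\rfloor$ consecutive rounds. Earlier users carry no information about the current one, so the expected regret is at least $cn'\min\{\tau,\sqrt{k\tau}\}\gtrsim\min\{T,\sqrt{knT}\}$. \qed

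\section{Proof of Corollary~\ref{cor:subspace}}\label{app:subspace}

Theorem~\ref{thm:lower} with $b=k-1$ gives $\Rad'\gtrsim\min\{T,\sqrt{kdnT}\}$. With only $k$ users and $b=d-1$, it gives $\Rad'\gtrsim\min\{T,d\sqrt{kT}\}$.

The upper bounds are trivial unless $T\ge\max\{n,k^2\}$. Take a $(1/T)$-net of the unit ball of $\R^k$ with at most $(3T)^k$ points. Redefine $\cF$ as the set of tuples $(\Theta,u_1,\ldots,u_n)$ with $\Theta\in\cD$, each $u_i$ in this net, and each $\Theta u_i\in\B$. Then $\ln|\cF|\lesssim k(n+d)L$.

Write $\theta_i=Ua_i$, where $U$ has $k$ orthonormal columns and $\|a_i\|\le1$. Put $s=(\sqrt k+1)/T\le1$. Round the columns of $U$ to obtain $\Theta^*\in\cD$, and round $(1-s)a_i$ to a net point $u_i$. Then $\|\Theta^*u_i-(1-s)\theta_i\|\le s$. Hence $\Theta^*u_i\in\B$ and $\|\Theta^*u_i-\theta_i\|\le2s$. By Lemma~\ref{lem:round}, Assumption~\ref{asm:net} can be arranged, with $(\Theta^*,u_1,\ldots,u_n)\in\cF$, at a cost of $\mathcal O(\sqrt{kT})$.

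Lemma~\ref{lem:forecast} uses only that $\cF$ contains the truth and that every $f_i$ lies in $\B$. Lemma~\ref{lem:design} and Theorem~\ref{thm:elim} do not depend on the choice of $\cF$. So the baseline has regret $\mathcal O(\sqrt{dT\ln|\cF|})$ in adaptive environments, and SSE satisfies \eqref{eq:master} in oblivious ones. Substituting the new bound on $\ln|\cF|$ gives both upper bounds. \qed

\end{document}
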